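# A sharp threshold for root-n estimation of a shared coefficient in high-dimensional binary regression with unknown change points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study logistic and probit regression with $p$ standard Gaussian covariates. One coefficient is constant, and the others are piecewise constant on at most $K$ unknown segments of length at least $\delta n$. The coefficient vectors have bounded norm and a joint support of size $s$, and the jumps may be arbitrarily small. For $p\ge n$ and $\log^3n\le s\le p^{1/3}$, we prove that the constant coefficient can be estimated uniformly at rate $n^{-1/2}$ if and only if
$$s^2(K+\log p)\log p+K^2s\log\Big(1+\frac{s\log p}{\delta K^2}\Big)=O(n).$$
The second term is the price of not knowing the change points. When $s\log p=O(\sqrt n)$, the largest admissible $K$ is of order $n/(s^2\log p)$ for segments of comparable length. Without a spacing condition, it is of the order of the smaller of this number and $\sqrt{n/\{s\log(s\log p)\}}$. When the displayed quantity is $o(n)$, we obtain asymptotic normality and confidence intervals. The estimator uses $s$, $K$ and $\delta$, and involves an exhaustive search.

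## 1. INTRODUCTION

Regression data ordered by time, or by a variable such as age, seldom follow one model throughout. Often the changes are a nuisance, and the aim is to estimate one effect that stays fixed while the others move. This is the partial structural change model of Bai & Perron (1998). We determine how many changes such an analysis can withstand when the response is binary and the dimension is large.

Consider independent observations $(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$ with
$$\mathbb P(Y_i=1\mid X_i)=F(X_i^\top\beta^{(i)}),\qquad \beta^{(i)}_1=\theta,\qquad i=1,\dots,n. \tag{1}$$
The vectors $\beta^{(i)}$ are constant on each of at most $K$ segments of length at least $\delta n$. They are supported on one unknown set of size $s$. The target is $\theta$.

Leonardi & Bühlmann (2016) and Rinaldo et al. (2021) studied the localization of change points in sparse linear regression. Wang et al. (2023) treated generalized linear models (GLMs). Under a separation condition on the jumps and $s=o(\sqrt n/\log p)$, they state that the de-biased Lasso is asymptotically normal on each estimated segment. For comparable segments, their bound on the total coefficient error vanishes when $K$ is of smaller order than $\{n/(s^2\log p)\}^{1/3}$. More recently, Arpino et al. (2024) and Arpino & Venkataramanan (2026) studied inference on change point locations in GLMs.

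For homogeneous samples, inference on one coefficient is treated by van de Geer et al. (2014), Cai & Guo (2017), Cai, Guo & Ma (2023), and Chen, Liu & Mukherjee (2024). With known segments, (1) is an incidental parameter problem (Neyman & Scott, 1948; Hahn & Newey, 2004). We know of no earlier necessary and sufficient condition for root-$n$ estimation with a growing number of unknown change points.

Our contributions, for Gaussian covariates and under Assumptions A–D below, are as follows.

- We prove a lower bound for all estimators of $\theta$. Root-$n$ estimation is impossible when $\Psi/\sqrt n\to\infty$, where
$$\Psi^2=s^2(K+\log p)\log p+K^2s\log\Big(1+\frac{s\log p}{\delta K^2}\Big). \tag{2}$$
- We construct an estimator that is root-$n$ consistent when $\Psi=O(\sqrt n)$ and asymptotically normal when $\Psi=o(\sqrt n)$. It does not need the changes to be detectable. For comparable segments, the exact limit on $K$ is the cube of the limit that Wang et al. (2023) obtain for estimating all coefficients.
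- We identify a critical segment length, $s^2\log p$. Above it, ignorance of the change points does not affect the threshold. Below it, $K=o(\sqrt{n/s})$ is necessary.

None of these restrictions arises in the linear model with the same design, where $n^{-1}\sum_iX_{i1}Y_i$ is always root-$n$ consistent. In binary regression an omitted covariate shrinks the remaining coefficients, even if it is independent of the other covariates (Gail, Wieand & Piantadosi, 1984). Our lower bound exploits this shrinkage through short, undetectable bursts of signal.

Several ingredients come from related work. The prior in the lower bound is modelled on submatrix detection (Butucea & Ingster, 2013), and a logarithm of the form in (2) occurs in the bipartite detection rates of Chhor & Knight (2025). We use the moment identity of Chen, Liu & Mukherjee (2024) and the Taylor estimator of Koltchinskii & Li (2023). The dilation in Section 2.2.1 extends the lag extrapolation that Müller & Stadtmüller (1999) and Hao, Niu & Xiao (2021) use for variance estimation. The main difficulty is to select covariates that act only in bursts without losing a logarithmic factor.

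Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Notation

Put $L=\log p$, $m=\delta n$, $Z_i=Y_iX_i$, $\mu_i=\mathbb EZ_i$ and $\xi_i=Z_i-\mu_i$. We write $\bar Z_I$ for the average over an index set $I$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_S$ for the projection onto the coordinates in $S$. Positive constants $c,C$ may change between lines. They depend only on $F$, on the norm bound $M$ in Assumption C and, in upper bounds, on $\sup_n\Psi/\sqrt n$.

### 2.2. New Estimation and Algorithms

Let $\omega(v)=2\,\mathbb EF'(\sqrt v\,\mathcal N)$ with $\mathcal N$ standard normal, and let $q(v)=v\omega(v)^2$. Stein's identity gives $\mu_i=\omega(\|\beta^{(i)}\|^2)\beta^{(i)}$. Lemma 1 supplies a smooth function $G$ with $G(q(v))=1/\omega(v)$ for $0\le v\le M^2$. Hence, for every $i$,
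$$\theta=f(\mu_i),\qquad f(x)=x_1G(\|x\|^2). \tag{3}$$

Split the data by $i \bmod 3$ into three subsamples, each indexed by $1,\dots,n'$ with $n'=\lfloor n/3\rfloor$. Put
$$b_0=\frac{ns^2L}{\Psi^2},\qquad h=\max\Big\{1,\Big\lfloor\frac{\min(m,b_0)}{1000}\Big\rfloor\Big\},\qquad \gamma=\frac{C_0\Psi}{K+L},$$
where $C_0$ is a large constant. In the *long case* $m\ge b_0/2$, set $g=1$. In the *short case* $m<b_0/2$, set $g=\lceil b_0/(1000h)\rceil$.

Cut the indices into *cells* of length $h$, and group the cells into *blocks* of $g$ cells. Merge remainders into the last cell and the last block. This gives $J$ blocks with lengths in $[b,2b)$, where $b=gh$.

**Step 1** (Select covariates). Use the first subsample. For a partition $\mathcal P$ of a block $B$ into intervals made of cells, define
$$Q_B(S,\mathcal P)=\sum_{I\in\mathcal P}\big(|I|\,\|\Pi_S\bar Z_I\|^2-s\big)-\gamma(|\mathcal P|-1).$$
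Let $Q_B(S)=\max_{\mathcal P}Q_B(S,\mathcal P)$, and let $D_B(S)=Q_B(S)-Q_B(S,\{B\})\ge0$ be the gain from splitting. Let $D_B^*(S)$ be the same gain after an independent uniform permutation of the observations in $B$. Choose
$$\hat S\in\mathop{\arg\max}_{S\ni1,\ |S|=s}\ \sum_B\{Q_B(S)-D_B^*(S)\}.$$
On a block without a change, the subtraction cancels the expected gain exactly. Steps 2 and 3 use only the coordinates in $\hat S$.

**Step 2** (Estimate $\theta$ on a window). A window $W$ is a list of between $b$ and $2b$ observations from the third subsample. Let $\bar Z_0$ be the mean of its odd entries. For each $r\le k=\lceil\log n\rceil$, deal its even entries cyclically into $r$ groups, with means $\bar Z_{r,1},\dots,\bar Z_{r,r}$. Let $T(W)$ be the average, over all orderings of the list, of
$$f(\bar Z_0)+\sum_{r=1}^k\frac1{r!}\nabla^rf(\bar Z_0)[\bar Z_{r,1}-\bar Z_0,\dots,\bar Z_{r,r}-\bar Z_0]. \tag{4}$$

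**Step 3** (Combine the windows). Set $\hat\theta=\sum_Ww_WT(W)$, with the weights given below, and
$$\hat\sigma^2=n\sum_i\Big\|\sum_{W\ni i}\frac{w_W}{|W|}\nabla f(\bar Z_W)\Big\|^2 .$$

#### 2.2.1. Dilation approach for the long case

Read indices modulo $n'$. Each window $(i,i+1,\dots,i+b-1)$ gets weight $2/n'$. Each dilated window $(i,i+2,\dots,i+2b-2)$ gets weight $-1/n'$.

#### 2.2.2. Screening approach for the short case

Let $B^+$ be the union of $B$ and its neighbouring blocks. From the second subsample compute
$$U_I=|I|\,\|\bar Z_I-\bar Z_{B^+}\|^2-s(1-|I|/|B^+|)$$
for each interval $I\subset B^+$ made of cells. Retain $B$ if all these values are at most $\gamma$. The windows are the retained blocks, with equal weights summing to one. If no block is retained, set $\hat\theta=0$.

## 3. THEORETICAL PROPERTIES

### 3.1. Basic Assumptions

**Assumption A** (link). $F(x)=\mathbb E\Phi(\Lambda x)$ is known, where $\Phi$ is the standard normal distribution function, $\Lambda>0$, and $\mathbb Ee^{a\Lambda^2}<\infty$ for some $a>0$.

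**Assumption B** (design). The $X_i$ are independent $N(0,I_p)$.

**Assumption C** (parameter space). The class $\mathcal B$ consists of all sequences with the following properties.

- For all $i$, $\|\beta^{(i)}\|\le M$, where $M>0$ is fixed, and $\beta_1^{(i)}$ has the same value $\theta$.
- All $\beta^{(i)}$ are supported on one set $S_0\ni1$ of size $s$.
- The indices split into at most $K$ intervals, each of length at least $m$, on which $\beta^{(i)}$ is constant.

**Assumption D** (dimensions). $p\ge n$, $\log^3n\le s\le p^{1/3}$, and $m$ is an integer with $1\le m\le n/K$.

Assumption A covers the probit link, with $\Lambda=1$. It covers the logit link, for which $1/(2\Lambda)$ has the Kolmogorov distribution (Andrews & Mallows, 1974). Assumption B is the first simulation design of Wang et al. (2023). Our lower bound carries over to every model that contains this one.

Assumption C puts no lower bound on the jumps, so Theorem 1 below limits extensions of the results of Wang et al. (2023) and does not contradict them. Their separation condition must in any case be relaxed to allow many equal segments. It requires $\|\beta^{(i)}\|_\infty\le M_*$, and it requires the averages over any two adjacent runs of segments to differ by $m_*s$ in $\ell_1$ norm. For $2^d$ equal segments, the dyadic martingale of averages then has $d$ orthogonal increments of squared norm at least $m_*^2s/4$. Hence $d\le4M_*^2/m_*^2$.

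### 3.2. Main Results

We begin with the lower bound.

**Theorem 1.** *Suppose Assumptions A–D hold and $\Psi/\sqrt n\to\infty$. Then, for every $A>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal B}\ \mathbb P\big(\sqrt n\,|\tilde\theta-\theta|\ge A\big)\ge\frac12,$$
*where the infimum is over all estimators.*

The estimator of Section 2 reaches this boundary.

**Theorem 2.** *Suppose Assumptions A–D hold and $C_0$ is sufficiently large. The following hold uniformly over $\mathcal B$.*

*(1) If $\Psi=O(\sqrt n)$, then $\sqrt n(\hat\theta-\theta)=O_p(1)$.*

*(2) If $\Psi=o(\sqrt n)$, then $\sqrt n(\hat\theta-\theta)/\sigma_n$ converges in law to $N(0,1)$. Here $\sigma_n$ is a random scale that lies in $[c,C]$ with probability tending to one. Moreover, $\hat\sigma=O_p(1)$, and the interval $\hat\theta\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n$ has asymptotic coverage at least $1-\alpha$.*

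Call $\theta$ *root-$n$ estimable* if some estimator has error $O_p(n^{-1/2})$ uniformly over $\mathcal B$.

**Corollary 1.** *Under Assumptions A–D, $\theta$ is root-$n$ estimable if and only if $\Psi=O(\sqrt n)$. Furthermore:*

*(1) If $\delta\ge c/K$, or if $\delta$ is arbitrary but the segments are revealed, the necessary and sufficient condition is*
$$s\log p=O(\sqrt n)\quad\text{and}\quad K=O\Big(\frac n{s^2\log p}\Big). \tag{5}$$

*(2) If the segments are unknown and $\delta n=o(s^2\log p)$, it is (5) together with*
$$K^2s\log\frac{s^2\log p}{\delta n}=O(n). \tag{6}$$

For $\delta=1/n$, the logarithm in (6) is of order $\log(s\log p)$. For example, take $s=n^a$ with $0<a<1/3$ and $p$ polynomial in $n$. Up to logarithms, $n^{1-2a}$ changes can be tolerated if they are known or evenly spaced, but only $n^{(1-a)/2}$ if they are arbitrary.

## 4. SUMMARY

For binary regression with standard Gaussian covariates, we have determined when a coefficient shared by all segments is root-$n$ estimable. Under Assumptions A–D the condition is exact up to constants in $n$, $p$, $s$, $K$ and $\delta$.

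The estimator serves to show that the lower bound is sharp. We do not claim that it is computationally practical, adaptive or of minimal variance. It remains open whether the boundary can be reached in polynomial time, or when the covariate distribution is unknown.

## APPENDIX

### Notation

Throughout, $n$ is large. Put
$$t=\frac{s^2L}{m},\qquad y=\frac n{K^2s},\qquad\text{so that}\qquad \Psi^2=s^2L(K+L)+\frac{n\log(1+ty)}y .$$
A set of indices is *homogeneous* if $\beta^{(i)}$ is constant on it. Lemmas 2–5 assume $\Psi=O(\sqrt n)$.

### Useful Lemmas

Lemmas 1 and 2 collect facts about the model and the tuning parameters. Lemmas 3, 4 and 5 treat selection, the window statistic and screening.

**Lemma 1.**

*(1) $\|\mu_i\|^2\le2/\pi$ and $\operatorname{Cov}(Z_i)=I-\mu_i\mu_i^\top$.*

*(2) $G$ can be chosen with compact support so that, in every dimension, $\|\nabla^rf\|\le C^{r+1}(r!)^2$ for all $r\ge0$. Also $\partial_1f(x)\ge c$ for $\|x\|^2\le q(M^2)$.*

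*(3) Let $\xi$ stack any collection of the $\xi_i$. For a vector $v$, a matrix $0\preceq P\preceq I$ and $|x|\le c$,*
$$\log\mathbb E\exp\big[x\{\langle v,\xi\rangle+\langle\xi,P\xi\rangle-\mathbb E\langle\xi,P\xi\rangle\}\big]\le C'x^2(\|v\|^2+\operatorname{rank}P),$$
*where $C'$ is an absolute constant.*

*(4) Sample $j$ vectors without replacement from a list in the unit ball. The difference $d$ between the sample mean and the list mean satisfies $\mathbb P(j\|d\|^2>x)\le Ce^{-cx}$.*

*Proof.* The density of $Z_i$ with respect to $N(0,I_p)$ is $2F(z^\top\beta^{(i)})$. Its component along $\beta^{(i)}$ has the absolute value of a standard normal. Its orthogonal component is an independent standard normal vector. This gives (1). After a rotation, $\xi$ has independent centred coordinates with bounded sub-Gaussian norms. So (3) follows from the Cauchy–Schwarz inequality and the moment generating function form of the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

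For (4), sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). With replacement, $\mathbb E\|d\|\le j^{-1/2}$, and the exponential moment bound for bounded differences applies.

For (2), direct integration gives
$$\omega(v)=\sqrt{2/\pi}\,\mathbb E\frac{\Lambda}{(1+\Lambda^2v)^{1/2}},\qquad q'(v)=\omega(v)\sqrt{2/\pi}\,\mathbb E\frac{\Lambda}{(1+\Lambda^2v)^{3/2}}>0 .$$
Thus $\omega'<0$ and $|\omega^{(r)}|\le r!\,\mathbb E\Lambda^{2r+1}\le C^{r+1}(r!)^2$, so $\omega$ is in the Gevrey class of order 2. Functions in this class extend from a compact interval to the line (Bruna, 1980). The class contains cutoff functions and is closed under products, composition and inversion of diffeomorphisms (Komatsu, 1979). Hence $1/(\omega\circ q^{-1})$ has a compactly supported extension $G$ in the class.

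On a unit-speed line, $\|x\|^2=a+z^2$ with $a\ge0$ for a suitable parameter $z$, and
$$\frac{d^r}{dz^r}G(a+z^2)=\sum_{j\le r/2}\frac{r!\,(2z)^{r-2j}}{j!\,(r-2j)!}G^{(r-j)}(a+z^2).$$
This is bounded by $C^{r+1}(r!)^2$. Leibniz's rule and polarization give the bound on $\nabla^rf$. Finally, $\partial_1f=G+2x_1^2G'\ge1/\omega(0)$ on the stated ball. ∎

**Lemma 2.** *We have $b\asymp b_0\ge cs^2L$ and $30(K+L)\le J\le C\Psi^2/(s^2L)$. If $h>1$, as in the long case, each segment has at least $100h$ members in each subsample.*

*In the short case, put $\lambda=c_0\Psi/\{s(K+L)\}$ for a small constant $c_0$. Then $\lambda\le2c_0$ and, for $C_0$ large,*
$$K\sqrt s+K\gamma\le C\Psi,\qquad \lambda^{-1}\le C\sqrt s,\qquad \sqrt s+\lambda s\le C\gamma,\qquad \frac{\lambda\gamma}2-C'\lambda^2s\ge\log(100g^2). \tag{A1}$$

*Proof.* The first statements follow from the definitions, from $b_0\le n/(K+L)$, and from the fact that a segment has at least $m/3-2$ members in each subsample.

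Put $\eta=\Psi/\{s(K+L)\}$. Since $ty\le nsL\le Cn^{3/2}$, we have $\log(1+ty)\le s$, so $\eta\le2$.

Let $x=\Psi^2/(K^2s)$. Then $x\ge\log(1+ty)$ and $b_0/m=ty/x$. If $ty\le1$, then $b_0/m\le2$, which the short case excludes. Hence $x\ge\log2$, which gives $K\sqrt s\le C\Psi$. Also $g\le Cb_0/m\le Ce^x$.

If $K\ge L$, then $s\eta^2\ge x/4$. If $K<L$, then $s\eta^2\ge s/2\ge\log n$. In both cases $s\eta^2\ge c\log(100g^2)$. Since $\lambda=c_0\eta$ and $\gamma=C_0s\eta$, (A1) follows. ∎

**Lemma 3.** *Let $\hat H=\sum_i\|(I-\Pi_{\hat S})\mu_i\|^2$, summed over the third subsample. Then $\mathbb E\hat H\le C\Psi$.*

*Proof.* Work in the first subsample. Let $\nu$ be the sequence $\mu$ averaged within cells. Put $H_B(S)=\sum_{i\in B}\|(I-\Pi_S)\nu_i\|^2$ and $H(S)=\sum_BH_B(S)$. The cells inside a segment cover at least half of it, so
$$\sum_i\|(I-\Pi_S)\mu_i\|^2\le2H(S). \tag{A2}$$

Fix a block $B$, and regard sequences on $B$ as stacked vectors. Let $P_{\mathcal P}$ be the projection that applies $\Pi_S$ and averages over the intervals of $\mathcal P$. Its rank is $s|\mathcal P|$. The quantity
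$$A_B=\|\nu\|^2+2\langle\nu,\xi\rangle-|B|^{-1}\sum_{i\in B}\|\mu_i\|^2$$
does not depend on $S$. With $P=P_{\mathcal P}$ and $j=|\mathcal P|-1$,
$$Q_B(S,\mathcal P)-A_B=-\|(I-P)\nu\|^2-2\langle(I-P)\nu,\xi\rangle+\|P\xi\|^2-\mathbb E\|P\xi\|^2+d_B(S,\mathcal P)-\gamma j, \tag{A3}$$
where, by Lemma 1(1),
$$d_B(S,\mathcal P)=\frac1{|B|}\sum_{i\in B}\|\mu_i\|^2-\sum_{I\in\mathcal P}\frac1{|I|}\sum_{i\in I}\|\Pi_S\mu_i\|^2\in[-|\mathcal P|,1].$$
By (A2), $\sum_Bd_B(S,\{B\})\le2H(S)/b\le H(S)/4$, and each summand is nonnegative. Since $\|(I-P)\nu\|^2\ge H_B(S)$, Lemma 1(3) gives, for $0<x\le2c_0$,
$$\log\mathbb Ee^{x\{Q_B(S,\mathcal P)-A_B\}}\le-\frac x2H_B(S)+xd_B(S,\mathcal P)+C'x^2s(j+1)-x\gamma j. \tag{A4}$$

Put $\tilde Q_B(S)=Q_B(S)-D_B^*(S)-A_B$ and $\lambda_1=c_0sL/(2\Psi)$. Then $\lambda_1\le c_0/2$, and in the short case $2\lambda_1\le\lambda$. Call $B$ *regular* if it is homogeneous or if we are in the long case.

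*Regular blocks.* In the long case $D_B=D_B^*=0$. In the short case,
$$D_B(S)=\max_{\mathcal P}\big\{\|(P_{\mathcal P}-P_{\{B\}})\xi\|^2-(s+\gamma)j\big\}.$$
The projection here has rank $sj$, and at most $(2g)^j$ partitions have $j+1$ parts. Lemma 1(3) and (A1) give $\mathbb Ee^{\lambda D_B}\le2$.

By exchangeability, $D_B^*$ has the law of $D_B$. So $D_B-D_B^*$ is centred and $\mathbb Ee^{\lambda|D_B-D_B^*|}\le4$. Expanding the exponential gives
$$\mathbb Ee^{2\lambda_1(D_B-D_B^*)}\le1+16\lambda_1^2/\lambda^2\le e^{C\lambda_1^2s}.$$
Combine this, by Cauchy–Schwarz, with (A4) for $\mathcal P=\{B\}$ and $x=2\lambda_1$. For every regular block,
$$\log\mathbb Ee^{\lambda_1\tilde Q_B(S)}\le-\frac{\lambda_1}2H_B(S)+\lambda_1d_B(S,\{B\})+C\lambda_1^2s. \tag{A5}$$
Since $\nu$ is constant on a regular block, (A3) also gives $\mathbb E\tilde Q_B(S_0)=0$.

*Other blocks.* These occur only in the short case, and there are at most $K$ of them. Drop $D_B^*\ge0$, sum the exponentials of (A4) over $\mathcal P$ at $x=\lambda$, and apply Jensen's inequality. By (A1),
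$$\log\mathbb Ee^{\lambda_1\tilde Q_B(S)}\le-\frac{\lambda_1}2H_B(S)+C\lambda_1\gamma. \tag{A6}$$

Suppose $B$ contains $k_B\ge1$ changes. Then $\nu$ has at most $2k_B+1$ constant pieces on $B$. Using them in (A3) gives $\mathbb E\{Q_B(S_0)-A_B\}\ge-Ck_B\gamma$.

It remains to bound $\mathbb ED_B^*(S_0)$. Let $\mu^*$ be the permuted means. Given the permutation,
$$\mathbb Ee^{\lambda D_B^*(S_0)}\le\sum_{\mathcal P}\exp\big\{2\lambda\|(P_{\mathcal P}-P_{\{B\}})\mu^*\|^2+C'\lambda^2sj-\lambda\gamma j\big\}.$$
Since $\gamma\ge c\log^{3/2}n$, Lemma 1(4) shows that, with probability at least $1-1/n$, every interval $I\subset B$ has $|I|\|\bar\mu_I^*-\bar\mu_B\|^2\le\gamma/8$. The squared norm above is then at most $\gamma j/4$, and the sum is at most 2. For any permutation the sum is at most $2e^{2\lambda n}$. Hence $\mathbb ED_B^*(S_0)\le\lambda^{-1}\log2+2\le C\gamma$. Altogether,
$$\mathbb E\sum_B\tilde Q_B(S_0)\ge-C\Psi. \tag{A7}$$

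*Conclusion.* The blocks are independent. By Lemma 2, $\lambda_1^2sJ\le CsL$, and $\lambda_1K\gamma\le CsL$. So (A5) and (A6) give, for each $S$,
$$\mathbb E\exp\Big[\lambda_1\Big\{\sum_B\tilde Q_B(S)+\frac{H(S)}4\Big\}\Big]\le e^{CsL}.$$
There are at most $e^{sL}$ sets $S$. The expected maximum of the expression in braces is therefore at most $CsL/\lambda_1\le C\Psi$. Since $\hat S$ maximizes $\sum_B\tilde Q_B$, (A7) yields $\mathbb EH(\hat S)\le C\Psi$.

In the long case, segment lengths in different subsamples agree within a factor 2, so $\hat H\le4H(\hat S)$. In the short case, the mean sequences of two subsamples differ in at most $K$ places, so $\hat H\le2H(\hat S)+K$. Here $K\le C\Psi$ by (A1). ∎

For Lemmas 4 and 5 and Theorem 2, condition on $\hat S$. Restrict $Z_i$ and $\xi_i$ to $\hat S$, and write $\zeta_i$ for the restricted mean.

**Lemma 4.** *For every window $W$,*
$$\big\|T(W)-f(\bar\zeta_W)-\nabla f(\bar\zeta_W)^\top\bar\xi_W\big\|_{L^2}\le\frac{Cs}b,$$
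$$|\mathbb ET(W)-f(\bar\zeta_W)|\le\frac Cn+\frac{C\sqrt s}{b}\,\mathbf 1\{W\text{ is not homogeneous}\}.$$

*Proof.* Consider (4) under a uniformly random ordering. Put $\rho=\sqrt{s/b}$, so that $k^3\rho^2\le C/\log n$. Let $e=\bar\zeta_W-\bar Z_0$. Let $d_{r,j}$ be the average of the $\zeta_i$ in group $(r,j)$, minus $\bar\zeta_W$. By Lemma 1(3) and 1(4), for $1\le a\le2k+2$, the $L^a$ norms of
$$\|e\|,\qquad\|\bar Z_{r,j}-\bar\zeta_W\|,\qquad\|d_{r,j}\|$$
are at most $C\rho$, $C\sqrt r\rho$ and $C\sqrt{ar/b}$, respectively.

By Hölder's inequality, the $r$th term of (4) has $L^2$ norm at most $(Cr^{3/2}\rho)^r$. The terms with $r\ge2$ therefore total $O(\rho^2)$. The first two terms equal $f(\bar\zeta_W)+\nabla f(\bar\zeta_W)^\top(\bar Z_{1,1}-\bar\zeta_W)$, up to $O(\rho^2)$ in $L^2$. Averaging over orderings proves the first claim.

Given the ordering and $\bar Z_0$, the $r$ groups of order $r$ are independent. So the conditional mean of (4) is
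$$f(\bar Z_0)+\sum_{r=1}^k\frac1{r!}\nabla^rf(\bar Z_0)[e+d_{r,1},\dots,e+d_{r,r}].$$
With all $d_{r,j}$ set to zero, this is a Taylor polynomial for $f(\bar\zeta_W)$. Its expected error is at most $(Ck\rho)^{k+1}\le C/n$. This settles the homogeneous case.

In general, restoring $d_{1,1}$ adds the centred term $\nabla f(\bar\zeta_W)^\top d_{1,1}$ and a remainder bounded by $C\|e\|\|d_{1,1}\|$. For $r\ge2$, restore the $d_{r,j}$ one at a time. By Hölder's inequality, the expectation changes by at most $Cr^2b^{-1/2}(Cr^{3/2}\rho)^{r-1}$. The total change is at most $C\rho/\sqrt b=C\sqrt s/b$. ∎

**Lemma 5.** *In the short case, at least $J/8$ blocks are retained with probability tending to one. Let $V_B=\sum_{i\in B}\|\zeta_i-\bar\zeta_B\|^2$, computed in the third subsample. Then $\mathbb E\sum_{B\ \mathrm{retained}}V_B\le C\Psi$.*

*Proof.* Work in the second subsample. If $B^+$ is homogeneous, Lemma 1(3) and (A1) give $\mathbb P(U_I>\gamma)\le1/(100g^2)$. There are at most $16g^2$ intervals, so $B$ is retained with probability at least $1/2$. This applies to at least $J-3K\ge J/2$ blocks. Decisions for blocks more than two apart are independent, and $J\to\infty$. Chebyshev's inequality gives the first claim.

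For any $B$ and $I$, put $e_I=|I|\|\bar\zeta_I-\bar\zeta_{B^+}\|^2$. Lemma 1 gives $\mathbb EU_I\ge e_I-1$ and $\operatorname{Var}U_I\le C(e_I+s)$. If $e_I\ge4\gamma$, then $e_I\,\mathbb P(U_I\le\gamma)\le C(1+s/\gamma)$. So in all cases
$$e_I\,\mathbb P(B\text{ is retained})\le C\gamma .$$

For a segment $\mathcal J$ meeting $B$, let $I$ be the union of the cells inside $\mathcal J\cap B^+$. We claim that $|I|\ge|\mathcal J\cap B|/2$. If $\mathcal J\subset B^+$, these cells cover at least half of $\mathcal J$. Otherwise $\mathcal J$ contains a whole neighbour of $B$, so $|I|\ge b$.

The second-subsample version of $V_B$ is therefore at most $2\sum e_I$, summed over the segments meeting $B$. It vanishes if $B$ is homogeneous. Its expected total over retained blocks is thus at most $CK\gamma$. Passing to the third subsample adds at most $4K$, and (A1) finishes the proof. ∎

### Proof of Theorem 1

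Passing to subsequences, we may assume one of two cases.

*Case 1.* $s^2L(K+L)/n\to\infty$.

*Case 2.* This ratio is bounded, and $\log(1+ty)/y\to\infty$.

Fix $A$ and a small $\theta_1>0$. Put $u=C_1A/\theta_1$ for a large constant $C_1$. We take $\theta_1$ small enough that $u\ge1$ and $u^2\theta_1^4\le1$. The constants $c,C$ below do not depend on $A$ or $\theta_1$.

*The prior.* Divide the indices into $N$ stretches with lengths in $[\ell,2\ell]$, where $\ell\ge m$. Draw $S$ uniformly from the $(s-1)$-subsets of $\{2,\dots,p\}$. Declare each stretch active independently with probability $\varepsilon$.

The first coefficient is $\theta_1$ everywhere. On an active stretch, the coefficients in $S$ are $\pm\kappa/\sqrt{s-1}$, with fair signs independent across coordinates and stretches. All other coefficients are zero. Define $\kappa$ by
$$\varepsilon\kappa^2=u/\sqrt n .$$

In Case 1, take $N=K$, $\ell=\lfloor n/K\rfloor$ and $\varepsilon=1$.

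In Case 2, $t\ge\log(1+ty)/y\to\infty$. If $y<1$, shrink the class by replacing $K$ with $\lfloor\sqrt{n/s}\rfloor$, so that $1\le y\le4$. For $y\ge1$ we have $\log(1+ty)\le\log(1+t)+y$. We may therefore assume
$$1\le y=o(\log t). \tag{A8}$$
Since $s\le C\sqrt n$ and $t\le Cn$, also $K^2=n/(sy)\to\infty$. Take
$$\ell=\max\{m,\lceil64u^2sy\rceil\},\qquad N=\lfloor n/\ell\rfloor,\qquad\varepsilon=K/(8N).$$
Then $N\ge K$ for large $n$, and
$$\ell\kappa^2\le8u\sqrt{sy},\qquad \ell\kappa^4\le1,\qquad N\varepsilon^2\le\ell/s. \tag{A9}$$
The number of active stretches is binomial with mean $K/8$. So there are at most $K$ segments with probability tending to one.

In both cases $\kappa\to0$, and the prior gives $\mathcal B$ mass $1-o(1)$. Let $\mathbb P_1$ be the resulting mixture law of the data.

*The null.* Under $\mathbb P_0$, let $\beta^{(i)}=(\theta_0,0,\dots,0)^\top$ for all $i$, where
$$\theta_0=\theta_1\{1-\varepsilon+\varepsilon\,\omega(\kappa^2)/\omega(0)\}.$$
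Since $\omega'(0)<0$, we have $\theta_1-\theta_0\asymp\theta_1\varepsilon\kappa^2$. This is at least $2A/\sqrt n$ when $C_1$ is large.

Put $\tilde F(x)=\mathbb EF(x+\kappa\mathcal N)$ and
$$\Delta_0(x)=F(\theta_1x)-F(\theta_0x),\qquad\Delta_1(x)=\tilde F(\theta_1x)-F(\theta_0x),\qquad\bar\Delta=(1-\varepsilon)\Delta_0+\varepsilon\Delta_1 .$$
All three functions are odd, and the choice of $\theta_0$ makes $\bar\Delta'(0)=0$. Every derivative of $F$ is bounded, so $|\tilde F^{(j)}-F^{(j)}|\le C\kappa^2$ for $j\le3$. It follows that
$$|\Delta_1(x)-\Delta_0(x)|\le C\theta_1\kappa^2|x|,\qquad|\bar\Delta'''(x)|\le C\theta_1^3\varepsilon\kappa^2(1+|x|).$$

Let $\langle\cdot,\cdot\rangle_0$ be the Gaussian $L^2$ inner product with weight $1/\{F(\theta_0x)F(-\theta_0x)\}$. Assumption A gives $F(-|x|)\ge ce^{-Cx^2}$. So $(1+|x|)^4$ has bounded norm when $\theta_1$ is small. Hence
$$\|\Delta_1-\Delta_0\|_0\le C\theta_1\kappa^2,\qquad\|\bar\Delta\|_0\le C\theta_1^3\varepsilon\kappa^2. \tag{A10}$$

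*One observation.* Take two independent draws from the prior, with supports $S,S'$, and put $R=|S\cap S'|$. On a given stretch, let $z,z'\in\{0,1\}$ indicate activity, and let $v,v'$ be the nuisance vectors used if the stretch is active. Under $\mathbb P_0$, the product of the two likelihood ratios of one observation has mean
$$1+\langle\Delta_z,\Delta_{z'}\rangle_0+zz'\,\Gamma(v^\top v'),$$
where
$$\Gamma(x)=\mathbb E\,\frac{\operatorname{Cov}\{F(\theta_1\mathcal N+E),F(\theta_1\mathcal N+E')\mid\mathcal N\}}{F(\theta_0\mathcal N)F(-\theta_0\mathcal N)}.$$
Here $(E,E')$ is a centred Gaussian pair, independent of $\mathcal N$, with variances $\kappa^2$ and covariance $x$. Differentiating a Gaussian expectation in the covariance differentiates each factor once. Thus $\Gamma(0)=0$ and $|\Gamma'|+|\Gamma''|\le C$.

*One stretch.* Let the stretch have length $\ell'$, and put $\rho=\ell\kappa^2/(s-1)$. The variable $v^\top v'$ equals $(\rho/\ell)\Sigma_R$, where $\Sigma_R$ is a sum of $R$ independent signs. We claim that
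$$\mathbb E\big[e^{\ell'\Gamma(v^\top v')}\mid S,S'\big]\le M_R:=\exp\{CR\min(\rho,\rho^2)\}. \tag{A11}$$
For $\rho\ge1$, use $|\Gamma(x)|\le C|x|$. For $\rho<1$, use $\Gamma(x)\le\Gamma'(0)x+Cx^2$ and Cauchy–Schwarz, together with
$$\mathbb Ee^{a\Sigma_R}\le e^{a^2R/2},\qquad\mathbb Ee^{a\Sigma_R^2}\le e^{2aR}\quad(0\le aR\le1/4).$$
The second bound is applied with $a=C\rho^2/\ell$, for which $aR\le C\rho\kappa^2\to0$. This proves (A11).

Write $H_{zz'}=\langle\Delta_z,\Delta_{z'}\rangle_0$, so that $\mathbb EH_{zz'}=\|\bar\Delta\|_0^2\ge0$. In Case 1, $z=z'=1$ and $nH_{11}\le Cu^2\theta_1^6$. In Case 2, (A9) and (A10) give $\ell'|H_{zz'}|\le C$ and
$$\mathbb EH_{zz'}^2\le(\mathbb E\|\Delta_z\|_0^2)^2\le C\varepsilon^2\theta_1^4\kappa^8,$$
so that
$$\mathbb Ee^{\ell'H_{zz'}}\le1+\ell'\|\bar\Delta\|_0^2+C\ell'\ell\varepsilon^2\theta_1^4\kappa^8 .$$
In both cases, therefore,
$$1\le\mathbb Ee^{\ell'H_{zz'}}\le\exp(Cu^2\theta_1^4\ell'/n),\qquad e^{\ell'H_{11}}\le C.$$
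Given $S,S'$, the stretch contributes to the second moment of $d\mathbb P_1/d\mathbb P_0$ a factor of at most
$$\mathbb Ee^{\ell'H_{zz'}}+\varepsilon^2e^{\ell'H_{11}}(M_R-1).$$

*All stretches.* Multiplying these factors gives
$$1+\chi^2(\mathbb P_1,\mathbb P_0)\le e^{Cu^2\theta_1^4}\ \mathbb E\{1+C\varepsilon^2(M_R-1)\}^N. \tag{A12}$$
We show that the $N$th power in (A12) is at most $e^{o(L)R}$.

In Case 1, $\rho\le2u\sqrt n/(Ks)$. The logarithm of the power is at most
$$CKR\min(\rho,\rho^2)\le Cu^2RL\min\Big\{\frac{\sqrt n}{sL},\frac n{Ks^2L}\Big\}=o(L)R .$$

In Case 2, (A9) gives $s\rho^2\le Cu^2y$. By convexity, $M_R-1\le(R/s)e^{Cu^2y}$. Since $t\le(sL)^2$,
$$\frac\ell{s^2L}\le\frac1t+\frac{Cu^2y}{sL}\le\frac{Cu^2y}{\sqrt t}.$$
By (A8) and (A9), the logarithm of the power is at most
$$C\frac{\ell R}{s^2}e^{Cu^2y}\le RL\,\frac{Cu^2y\,e^{Cu^2y}}{\sqrt t}=o(L)R .$$

Now $\mathbb P(R\ge r)\le(s^2/p)^r\le e^{-rL/3}$, so the expectation in (A12) tends to one. Therefore
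$$\limsup_n\chi^2(\mathbb P_1,\mathbb P_0)\le e^{CA^2\theta_1^2}-1.$$
For any estimator,
$$\mathbb P_0(\sqrt n|\tilde\theta-\theta_0|\ge A)+\mathbb P_1(\sqrt n|\tilde\theta-\theta_1|\ge A)\ge1-\sqrt{\chi^2(\mathbb P_1,\mathbb P_0)} .$$
Let $n\to\infty$ and then $\theta_1\to0$. ∎

### Proof of Theorem 2

Condition on $\hat S$ and on the second subsample. Since $1\in\hat S$ and $G$ is Lipschitz, (3) gives
$$|f(\zeta_i)-\theta|\le C\|(I-\Pi_{\hat S})\mu_i\|^2. \tag{A13}$$

*Bias in the long case.* Treat the passage from $n'$ to $1$ as a segment boundary. By Lemma 2, a window crosses at most one boundary. Fix a boundary and $1\le r<b$. Exactly one ordinary window and two dilated windows have $r$ entries before this boundary and $b-r$ after it. These three windows have the same law, and their weights sum to zero.

A segment with $n_j$ members contains $n_j-b+1$ ordinary and $n_j-2b+2$ dilated windows. Their total weight is $n_j/n'$. By Lemma 4 and (A13), the conditional bias of $\hat\theta$ is at most $C(1+\hat H)/n$.

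*Bias in the short case.* Work on the event that at least $J/8$ blocks are retained, so that $w_W\le Cb/n$. Taylor's formula gives
$$\Big|f(\bar\zeta_B)-\frac1{|B|}\sum_{i\in B}f(\zeta_i)\Big|\le\frac{CV_B}b .$$
By Lemma 4 and (A13), the conditional bias is at most
$$\frac Cn\Big(1+\hat H+\sum_{B\ \mathrm{retained}}V_B+K\sqrt s\Big).$$
Lemmas 2, 3 and 5 show that the bias is $O_p(\Psi/n)$ in both cases.

*Fluctuation.* By Lemma 4, $T(W)-\mathbb ET(W)$ equals $\nabla f(\bar\zeta_W)^\top\bar\xi_W$ plus a centred remainder of variance at most $Cs^2/b^2$. In the short case the windows are disjoint. In the long case each meets $O(b)$ others. In either case the weighted sum of the remainders has variance at most $Cs^2/(nb)\le C\Psi^2/n^2$. Hence
$$\sqrt n(\hat\theta-\theta)=\sqrt n\sum_ia_i^\top\xi_i+O_p(\Psi/\sqrt n),\qquad a_i=\sum_{W\ni i}\frac{w_W}{|W|}\nabla f(\bar\zeta_W).$$
Since $\|a_i\|\le C/n$, this proves (1).

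*Normality.* Put $\sigma_n^2=n\sum_ia_i^\top(I-\zeta_i\zeta_i^\top)a_i$ and $\bar\sigma^2=n\sum_i\|a_i\|^2$. Then
$$(1-2/\pi)\bar\sigma^2\le\sigma_n^2\le\bar\sigma^2\le C.$$
The first coordinates of the $a_i$ sum to $\sum_Ww_W\partial_1f(\bar\zeta_W)$. This is at least $c$ by Lemma 1(2), using in the long case the cancellation above. By Cauchy–Schwarz, $\bar\sigma\ge c$. Lyapunov's theorem, applied conditionally, gives the normal limit.

Finally, replacing $\bar\zeta_W$ by $\bar Z_W$ changes each $a_i$ by at most $Cn^{-1}\sqrt{s/b}$ in $L^2$. Hence $\hat\sigma-\bar\sigma=o_p(1)$, and the coverage statement follows. All bounds are uniform over $\mathcal B$. ∎

### Proof of Corollary 1

The first statement combines Theorem 2 with Theorem 1, applied along a subsequence.

The second term of $\Psi^2$ is at most $s^2L/\delta$, which gives (1) when $\delta\ge c/K$. If the segments are revealed, discard those shorter than $n/(2K)$. At least $n/2$ observations remain, and under (5) Theorem 2 applies to them. Necessity follows from Case 1 in the proof of Theorem 1, where the segments are fixed.

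For (2), we have $t\to\infty$. If $y\ge c\log t$, then $\log(1+ty)\le\log(1+t)+y\le Cy$. Conversely, $\log(1+ty)/y$ decreases in $y$, so it is at least $(\log t)/\max(1,y)$. It is therefore bounded exactly when $\log t=O(y)$, which is (6). ∎
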